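# ESTIMATING QUADRATIC FUNCTIONALS OF A BOUNDED DENSITY UNDER UNIFORM MIXING WITH NO MIXING RATE

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel estimation of a bounded density $f$ on $\mathbb R^d$, and of $\int\gamma f^2$ with $\gamma$ bounded, from a stationary uniformly mixing sequence. The mixing coefficients may tend to zero arbitrarily slowly. For densities of smoothness $s<d/4$, an explicit estimate of the functional attains $n^{-4s/(4s+d)}$, the minimax rate for independent observations. For $s>d/4$ it is asymptotically linear. Suppose also that the law of each observation given any single earlier one has no atoms. Then, for bandwidths in stated polynomial ranges, this estimate, the plug-in estimate and the integrated square error are asymptotically normal.

AMS Subject Classification: 62G05, 62G07, 60F05

Keywords: Density estimation, quadratic functional, integrated square error, minimax rate, uniform mixing.

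## 1. Introduction

Let $\{X_i\}$ be a stationary sequence in $\mathbb R^d$ with uniform mixing coefficients $\phi(k)\to0$. Its marginal law $\mu$ is assumed throughout to have a bounded density $f$. Unless stated otherwise, $K$ is a symmetric kernel with

$$\int K=1,\qquad |K(u)|\le A_0W(u),\qquad W(u)=(1+|u|)^{-d-1}. \tag{1.1}$$

For a bandwidth $h=h_n$, put $D=h^{-d}$, $K_h(u)=DK(u/h)$ and

$$f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad f_h=Ef_n=K_h*f. \tag{1.2}$$

For a bounded measurable $\gamma$, put

$$\theta=\int\gamma f^2,\qquad \theta_n=\int\gamma f_n^2. \tag{1.3}$$

For $d=1$, Abdul-Al [1] proved that $E\int|f_n-f|\to0$ (Theorem 3.1) and that $\theta_n$ is consistent (Theorems 6.1–6.3). These theorems assume $\sum\phi^{1/2}(k)<\infty$, and the first also assumes bounded continuous joint densities. They give neither rates nor limit laws. We obtain both from $\phi(k)\to0$ alone, with one further condition for the limit laws:

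**(A)** For every $j\ge1$, the conditional law of $X_j$ given $X_0$ almost surely has no atoms.

This holds whenever the pairs $(X_0,X_j)$ have densities, bounded or not.

We treat three problems. First, in Section 3, we prove moment bounds and a central limit theorem for quadratic forms whose kernels concentrate near the diagonal.

Second, in Section 4, we consider the integrated error of $f_n$. We remove the mixing rate and the joint densities from Theorem 3.1 of [1], and we find the limit law of the integrated square error. For independent data that law is due to Bickel and Rosenblatt [3] and Hall [8]. Takahata and Yoshihara [18] extended it to absolutely regular sequences under a rate condition. The bounds on the mean error in [19] and [7] reach the order of the independent case under summable coefficients. Those in [20] assume $\sum\rho(2^j)<\infty$, where $\rho$ is the maximal correlation.

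Finally, in Section 5, we estimate $\theta$. For independent data, the optimal rates are due to Bickel and Ritov [2] and Birgé and Massart [5], and asymptotic normality at low smoothness is proved by Robins et al. [16]. The closest results known to us for dependent data concern $m$-dependent sequences [12, 13] and linear processes [17]. We construct an estimate $\hat\theta_n$, not depending on $\phi$, such that for densities of any smoothness $s>0$ and a kernel of sufficient order,

$$\hat\theta_n-\theta=\frac2n\sum_{i=1}^n\{\gamma(X_i)f(X_i)-\theta\}+O\big(n^{-4s/(4s+d)}\big)\quad\text{in }L^2. \tag{1.4}$$

Condition (A) is not needed for this. Unlike Section 6 of [1], we require $\gamma$ and $f$ to be bounded.

Without a mixing rate, the usual variance bound loses a factor $n^{o(1)}$. That loss would spoil (1.4), and it leaves no limiting variance. We avoid it in two steps. The conditional mean of a vector-valued sum is controlled by its one-dimensional projections (Lemma 2.4). We then apply this fact alternately to the two arguments of a quadratic form (Lemma 3.1).

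## 2. Preliminaries

We index the sequence by $\mathbb Z$. Throughout, $\phi(k)$ is a nonincreasing sequence tending to zero such that

$$|P(A\cap B)-P(A)P(B)|\le\phi(k)P(A) \tag{2.1}$$

for $A\in\sigma(X_i,i\le0)$ and $B\in\sigma(X_i,i\ge k)$. Fix $m$ with $\phi(m)\le1/16$.

Constants $C$ may depend on $\phi$, $d$, $K$, and the fixed bounds and parameters in the hypotheses. They depend on nothing else. We write $\|\cdot\|_p$ for the norm of $L^p(P)$ and $\|\cdot\|_\mu$ for that of $L^2(\mu)$. For a measurable map $Y$ from $\mathbb R^d$ to a separable Hilbert space, put

$$S_n(Y)=\sum_{i=1}^n\{Y(X_i)-EY(X_i)\},\qquad \sigma_n^2(Y)=E\|S_n(Y)\|^2 .$$

**Lemma 2.1.** (a) If $\xi,\eta$ are centred Hilbert-valued variables, measurable with respect to $\sigma(X_i,i\le0)$ and $\sigma(X_i,i\ge k)$, then $|E\langle\xi,\eta\rangle|\le2\phi^{1/2}(k)\|\xi\|_2\|\eta\|_2$.

(b) The joint law of $r$ blocks of the sequence, separated by gaps of length at least $q$, differs on every event from the product of their laws by at most $(r-1)\phi(q)$.

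*Proof.* For real variables (a) is in [4], p. 170. Summing over coordinates and using Schwarz's inequality gives the general case. Part (b) follows by induction, since the coefficient of absolute regularity is at most $\phi$; see [6]. ∎

The next lemma is a standard doubling argument; compare [10].

**Lemma 2.2.** There is a nondecreasing sequence $1\le L_n=n^{o(1)}$, depending only on $\phi$, such that $\sigma_n(g)\le\sqrt n\,L_n\|g\|_\mu$ for all real $g\in L^2(\mu)$. This holds for any stationary sequence satisfying (2.1).

*Proof.* Let $\|g\|_\mu=1$, $w_n=\max_{k\le n}\sigma_k(g)$ and $\rho=2\phi^{1/2}(q)$. Removing the $q$ terms that follow the first $n$ gives
$$w_{2n}\le(2+2\rho)^{1/2}w_n+q.$$
Hence $w_{2^j}\le4q(2+2\rho)^{j/2}$. We may take $L_n=\inf_q6q(2n)^{2\sqrt{\phi(q)}}$. ∎

Let $P_0$ be a regular conditional law of $(X_i)_{i\ge1}$ given $(X_i)_{i\le0}$, with expectation $E_0$. The following is a conditional form of the Ottaviani-type inequalities for uniform mixing used by Peligrad [14]. It matters that the exceptional set does not depend on $Y$, because we shall let $Y$ depend on the past.

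**Lemma 2.3.** Outside a single null set, for all $n$, all $p\ge1$, all $Y$ with $\|Y\|\le b$ and all Borel sets $B$,

$$\Big(E_0\max_{k\le n}\|S_k(Y)\|^p\Big)^{1/p}\le Cp\,(\sigma_n(Y)+b), \tag{2.2}$$

$$\Big(E_0\Big[\sum_{i=1}^n1_B(X_i)\Big]^p\Big)^{1/p}\le Cp\,(n\mu(B)+1). \tag{2.3}$$

*Proof.* Let $i\ge0$, $A\in\sigma(X_1,\dots,X_i)$ and $A'\in\sigma(X_j,j\ge i+m)$. Conditioning on the past up to time $i$ and using (2.1) gives

$$P_0(A\cap A')\le P_0(A)\{P(A')+1/16\}\quad\text{a.s.} \tag{2.4}$$

By countable generation and the monotone class theorem, (2.4) holds for all $i,A,A'$ outside one null set. Fix a past outside that set.

Put $Z_k=\sum_{i=1}^kY(X_i)$ and $z=16\max_{k\le n}E\|Z_k\|+mb$. Discard the first $m$ terms of $Z_n-Z_i$, and apply Markov's inequality and (2.4). For $0\le i\le n$ this gives
$$P_0(A\cap\{\|Z_n-Z_i\|>z\})\le P_0(A)/8 .$$
Let $A_k$ be the part of $A$ on which $k\le n$ is the first index after $i$ with $\|Z_k-Z_i\|>2z$. Then
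$$\tfrac78\sum_kP_0(A_k)\le\sum_kP_0(A_k\cap\{\|Z_n-Z_k\|\le z\})\le\tfrac18P_0(A).$$
Put $T=2z+b$, and take for $A$ the event that $i$ is the first index with $\|Z_i\|>jT$. On this event $\|Z_i\|\le jT+b$. Summing over $i$ and using induction on $j$,

$$P_0\Big(\max_{k\le n}\|Z_k\|>jT\Big)\le7^{-j}. \tag{2.5}$$

Taking $Y=1_B$ gives (2.3).

For (2.2), apply (2.5) to $Y-EY(X_0)$. It remains to check that $\sigma_k\le2(\sigma_n+mb)$ for $k\le n$. This is clear if $k>n-m$. Otherwise, Lemma 2.1(a) with $\xi=S_k$ and $\eta=S_n-S_{k+m}$ gives
$$\tfrac34\sigma_k^2\le\|\xi+\eta\|_2^2\le(\sigma_n+mb)^2.\qquad∎$$

Dyadic comparison through conditional means goes back to Peligrad and Utev [15]. In the next lemma the factor $L_M$ multiplies only the weak norm $\lambda$.

**Lemma 2.4.** Suppose that $\|Y\|\le b$ and that $\|\langle u,Y\rangle\|_\mu\le\lambda$ for all unit vectors $u$. Then, for $M'\in\{2M,2M+1\}$,

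$$\left|\frac{\sigma_{M'}(Y)}{\sqrt{M'}}-\frac{\sigma_M(Y)}{\sqrt M}\right|\le C\Big(L_M\lambda+\frac b{\sqrt M}\Big). \tag{2.6}$$

*Proof.* By (2.2) and Lemma 2.2, almost surely,
$$\|E_0S_M(Y)\|=\sup_{\|u\|=1}|E_0S_M(\langle u,Y\rangle)|\le C(\sqrt ML_M\lambda+b)=:\Delta .$$
Conditioning the second half of $S_{2M}$ on its past gives $|\sigma_{2M}^2-2\sigma_M^2|\le2\sigma_M\Delta$. Hence $|\sigma_{2M}-\sqrt2\sigma_M|\le\sqrt2\Delta$, which proves the even case. The odd case follows from $|\sigma_{2M+1}-\sigma_{2M}|\le b$ and $\sigma_{2M}\le2Mb$. ∎

## 3. Quadratic Forms

In this section $\delta>0$ is fixed, and $k=k_n$ is a symmetric measurable kernel. We assume

$$D\ge n^\delta,\qquad |k(x,y)|\le CD\,W((x-y)/h). \tag{3.1}$$

Since $f$ is bounded,

$$\sup_x\int|k(x,y)|\,\mu(dy)\le C,\qquad \sup_x\|k(x,\cdot)\|_\mu\le C\sqrt D. \tag{3.2}$$

By Schur's test, the integral operator with kernel $k$ has norm at most $C$ on $L^2(\mu)$. Put
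$$k_1(x)=\int k(x,y)\,\mu(dy),\qquad k_0=\int k_1\,d\mu,\qquad \bar k(x,y)=k(x,y)-k_1(x)-k_1(y)+k_0 .$$
Let $\{X_j'\}$ be an independent copy of the whole sequence. For intervals of integers $I,J$, define
$$U(I,J)=\sum_{i\in I,\,j\in J}\bar k(X_i,X_j),\qquad U'(I,J)=\sum_{i\in I,\,j\in J}\bar k(X_i,X_j'),$$
and set
$$t(M,N)=\frac{\|U'([1,M],[1,N])\|_2}{\sqrt{MND}}=t(N,M).$$

**Lemma 3.1.** We have $t(N,N)\le C$ for $N\le n$. If moreover (A) holds and

$$D^{-1}\iint k^2\,d\mu\,d\mu\to\tau^2, \tag{3.3}$$

then $t(N,N)\to\tau$ whenever $N=N_n\le n$ tends to infinity.

*Proof.* It has three steps.

(1) Let $\mathcal H=L^2(\sigma(X_1',\dots,X_N'))$ and
$$Y_N(x)=\sum_{j=1}^N\{k(x,X_j')-k_1(x)\}\in\mathcal H .$$
Then $S_M(Y_N)=U'([1,M],[1,N])$. By Lemma 2.2 and (3.2), $\|Y_N\|\le CL_N\sqrt{ND}$.

Let $u\in\mathcal H$ be a unit vector, and let $S_N'$ denote the centred sums of the copy. The functional $g\mapsto E[uS_N'(g)]$ on $L^2(\mu)$ is represented by some $w$ with $\|w\|_\mu\le\sqrt NL_N$. Therefore $\langle u,Y_N(x)\rangle=\int k(x,y)w(y)\mu(dy)$, and

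$$\|\langle u,Y_N\rangle\|_\mu\le C\sqrt NL_N. \tag{3.4}$$

Lemma 2.4 now gives, for $M'\in\{2M,2M+1\}$,

$$|t(M',N)-t(M,N)|\le CL_N\big(L_MD^{-1/2}+M^{-1/2}\big). \tag{3.5}$$

(2) Apply (3.5) with $N=M$ and with $N=M'$, and use the symmetry of $t$. Since $L_{3M}\le CM^{1/4}$, for $M'\le n$ we get
$$|t(M',M')-t(M,M)|\le C\big(L_n^2D^{-1/2}+M^{-1/4}\big).$$
Given $M_0\le N$, halve $N$ repeatedly, rounding down, until a number $M\in[M_0,2M_0)$ is reached. Adding the errors,

$$|t(N,N)-t(M,M)|\le C\big(L_n^2\log(2n)\,n^{-\delta/2}+M_0^{-1/4}\big). \tag{3.6}$$

The first term on the right tends to zero. Since $t(1,1)\le C$, the choice $M_0=1$ proves the first assertion.

(3) By (3.6), it remains to show that $t(M,M)\to\tau$ for each fixed $M$. As $\bar k-k$ is bounded and $D\to\infty$, we may replace $\bar k$ by $k$. Expand the square. The $M^2$ diagonal terms contribute $M^2D(\tau^2+o(1))$.

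Consider any other term $Ek(X_i,X_j')k(X_{i'},X_{j'}')$. By symmetry we may suppose $i<i'$. Put
$$c_h(x)=\sup_zE\big[W((X_{i'}-z)/h)\mid X_i=x\big]\le1 .$$
A probability measure without atoms gives uniformly small mass to small balls. So (A) implies $c_h\to0$ $\mu$-almost everywhere. Condition first on $X_i$ and the copy, and then use (3.2). The term is at most $CD\int c_h\,d\mu=o(D)$ in absolute value. ∎

Partition $\mathbb R^d$ into cubes $B$ of side $h$. Let $\nu_B$ be the number of $X_1,\dots,X_N$ in $B$, and put $\Gamma_N=N+D\max_B\nu_B$. By (3.1), for every $y$,

$$\sum_{i=1}^N\big(|k(X_i,y)|+|\bar k(X_i,y)|\big)\le C\Gamma_N. \tag{3.7}$$

**Lemma 3.2.** For every $\varepsilon>0$, $\|\Gamma_N\|_4\le C_\varepsilon N^\varepsilon(D+N)$.

*Proof.* Decompose according to the first visit to $B$, and apply (2.3) after that visit. Since $\mu(B)\le C/D$,
$$E\nu_B^p\le N\mu(B)\{Cp(1+N/D)\}^p .$$
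Sum over $B$ and take $p\ge\max(4,1/\varepsilon)$. ∎

**Lemma 3.3.** Let $I$ lie entirely before $J$, both of length at most $N\le n$. No gap between them is required. For every $\varepsilon>0$,
$$\|U(I,J)\|_4+\|U'(I,J)\|_4\le C_\varepsilon\big(N\sqrt D+N^\varepsilon D\big).$$

*Proof.* We may suppose $\varepsilon\le\delta/2$. Put $G(y)=\sum_{i\in I}\{k(X_i,y)-k_1(y)\}$. Then
$$U(I,J)=\sum_{j\in J}\Big\{G(X_j)-\int G\,d\mu\Big\}.$$
Condition on the observations before $J$. By (2.2), the conditional $L^4$ norm is at most $C(\sigma_N(G)+\sup|G|)$, where $\sigma_N(G)$ is computed with $G$ held fixed. The same bound holds for $U'(I,J)$.

Now $\sigma_N(G)$ is the norm in $\mathcal H$ of the centred sum of $Y_N(X_i)$ over $i\in I$. A second application of (2.2), with Lemma 3.1, gives
$$\|\sigma_N(G)\|_4\le C\big(N\sqrt D\,t(N,N)+L_N\sqrt{ND}\big)\le CN\sqrt D .$$
By (3.7) and Lemma 3.2, the term $\sup|G|$ contributes at most $C_\varepsilon N^\varepsilon(D+N)$. Finally, $N^\varepsilon\le\sqrt D$. ∎

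**Lemma 3.4.** Let $V_N=U([1,N],[1,N])$. For $N\le n$ and $0<\varepsilon<1/2$,
$$(\operatorname{Var}V_N)^{1/2}\le C_\varepsilon\big(N\sqrt D+N^{1/2+\varepsilon}D\big).$$

*Proof.* Let $v_N=\max_{j\le\min(N,n)}(\operatorname{Var}V_j)^{1/2}$. Fix $q$ with $2+4\phi^{1/2}(q)\le2^{1+2\varepsilon}$.

Cut an interval of length at most $\min(2N,n)$ into consecutive parts $I_1,I_2,I_3$, each of length at most $N$. Do this so that $|I_2|\le q$, with equality if $I_3$ is nonempty. By Lemma 2.1(a), $U(I_1,I_1)+U(I_3,I_3)$ has standard deviation at most $2^{1/2+\varepsilon}v_N$. Also $|U(I_2,I_2)|\le Cq^2D$, and Lemma 3.3 bounds the cross terms. Thus, for $N\le n$,
$$v_{2N}\le2^{1/2+\varepsilon}v_N+C_\varepsilon\big(N\sqrt D+N^{1/4}D\big).$$
Since $v_1\le CD$, iteration proves the lemma. ∎

We now prove the limit theorem. Its last step is the martingale argument of Hall [8], applied to blocks of observations.

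**Theorem 3.5.** Assume (A), (3.1), and (3.3) with $\tau>0$. Let $g_n$ be uniformly bounded measurable functions. Consider either of the following cases:

(a) $D\le n^{1-\delta}$, $Q_n=V_n-EV_n$ and $c=1$;

(b) $D\le n^{2-\delta}$, $Q_n=\sum_{l\ne l'}U(J_l,J_{l'})$ and $c=1-1/R$. Here $R\ge2$ is fixed and divides $n$, and $J_1,\dots,J_R$ partition $[1,n]$ into intervals of equal length.

Then, with $s_n^2=\sigma_n^2(g_n)+2c\tau^2D$,

$$\frac{S_n(g_n)+Q_n/n}{s_n}\xrightarrow{\mathcal D}N(0,1). \tag{3.8}$$

*Proof.* It has three steps.

(1) *Reduction to separated blocks.* Put $q=\lfloor\log n\rfloor$. Choose $r\to\infty$ with $r\le\log n$ and $r\phi^{1/2}(q)\to0$. In case (b), take $r$ divisible by $R$. Put $N=\lfloor n/r\rfloor-q$.

Place intervals $I_1,\dots,I_r$ of length $N$ in $[1,n]$, separated by gaps of length at least $q$. In case (a), space them equally. In case (b), put $r/R$ of them inside each $J_l$. In both cases Lemma 3.3 gives

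$$\|U(I_j,I_l)\|_4+\|U'(I_j,I_l)\|_4\le CN\sqrt D\qquad(j<l). \tag{3.9}$$

Only $O(\log^2n)$ indices are left uncovered. By (3.7) and Lemma 3.2, the terms of $S_n(g_n)+Q_n/n$ involving these indices have total $L^2$ norm at most
$$C(\log n)^2n^{\delta/4}(1+D/n)=o(\sqrt D).$$
We discard them.

In case (a) there are two more terms to remove. The variables $U(I_l,I_l)$ belong to a stationary sequence satisfying (2.1). By Lemma 2.2, and Lemma 3.4 with $\varepsilon=\delta/4$, their sum has standard deviation at most
$$C\sqrt rL_rN\sqrt D=o(n\sqrt D).$$
Next, $EU'(I_j,I_l)=0$. So Lemma 2.1(b), (3.9) and Schwarz's inequality give $|EU(I_j,I_l)|\le C\phi^{1/2}(q)N\sqrt D$ for $j\ne l$. These means add up to $o(n\sqrt D)$.

Let $\xi_l=(X_i)_{i\in I_l}$, and define
$$\ell(\xi_l)=\frac1{s_n}\sum_{i\in I_l}\{g_n(X_i)-Eg_n(X_i)\},\qquad H(\xi_j,\xi_l)=\frac{2U(I_j,I_l)}{ns_n}.$$
Up to $o_P(1)$, the left side of (3.8) equals

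$$\sum_l\ell(\xi_l)+\sum_{j<l}w_{jl}H(\xi_j,\xi_l), \tag{3.10}$$

where $w_{jl}\in\{0,1\}$ and $\sum_{j<l}w_{jl}\sim cr^2/2$. Since $r\phi(q)\to0$, Lemma 2.1(b) allows us to take the $\xi_l$ independent. The kernel $H$ has mean zero in each argument.

(2) *Moments.* By Lemma 3.1, the second sum in (3.10) has variance $(2c\tau^2+o(1))D/s_n^2$.

In the original sequence, Lemma 2.1(a) shows that the sum of $g_n(X_i)$ over the covered indices has variance $r\sigma_N^2(g_n)(1+o(1))$. Its standard deviation differs from $\sigma_n(g_n)$ by $O(\log^2n)=o(s_n)$. Hence $r\sigma_N^2(g_n)=\sigma_n^2(g_n)+o(s_n^2)$.

The two sums in (3.10) are uncorrelated, so the total variance tends to one. By (2.2) and (3.9),

$$\|\ell\|_4\le Cr^{-1/2},\qquad\|H\|_4\le Cr^{-1}. \tag{3.11}$$

Let $\mathcal T$ be the integral operator with kernel $H$ on $L^2$ of the law of $\xi_1$. For a unit vector $u$ we have $\mathcal Tu=2S_N(\langle u,Y_N\rangle)/(ns_n)$. So (3.4) and Lemma 2.2 give

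$$\|\mathcal T\|\le\frac{CNL_N^2}{ns_n}=o(r^{-1}). \tag{3.12}$$

(3) *The martingale.* The variable (3.10) is the sum of the martingale differences
$$\Delta_l=\ell(\xi_l)+\sum_{j<l}w_{jl}H(\xi_j,\xi_l).$$
Given $\xi_l$, the terms of the last sum are independent and centred. So (3.11) gives $\sum_lE\Delta_l^4\le C/r$.

Put $H_2(z,z')=EH(z,\xi_1)H(z',\xi_1)$. The sum of the conditional variances, minus its mean, has the form
$$2\sum_jb_j(\mathcal T\ell)(\xi_j)+\sum_jb_j\{H_2(\xi_j,\xi_j)-EH_2(\xi_j,\xi_j)\}+\sum_{j\ne j'}b_{jj'}H_2(\xi_j,\xi_{j'}),$$
with deterministic coefficients $b_j,b_{jj'}\in[0,r]$. By orthogonality, the three $L^2$ norms are at most
$$2r^{3/2}\|\mathcal T\|\,\|\ell\|_2,\qquad r^{3/2}\|H\|_4^2,\qquad 2r^2\|\mathcal T\|\,\|H\|_2 .$$
The last bound uses the fact that $H_2$ is the kernel of $\mathcal T^2$. All three tend to zero by (3.11) and (3.12).

Thus Lyapunov's condition holds, and the sum of the conditional variances tends to one in probability. The martingale central limit theorem ([9], Corollary 3.1, with constant limiting variance) gives (3.8). ∎

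## 4. Estimation of the Density $f(x)$

We begin with integrated consistency. The following theorem contains Theorem 3.1 of [1], and does not use (A).

**Theorem 4.1.** Assume the following conditions:

(i) $f$ is bounded;

(ii) in place of (1.1), $K$ is any square integrable probability density;

(iii) $h\to0$ and $nh^d\to\infty$.

Then

$$E\int(f_n-f_h)^2\le\frac C{nh^d}+\frac{CL_n^2\log^2(2n)}n, \tag{4.1}$$

and both $\int(f_n-f)^2$ and $\int|f_n-f|$ tend to zero in mean. If $nh^d/\log^2n\to\infty$, they also tend to zero with probability one.

*Proof.* Take $Y(y)=K_h(\cdot-y)\in L^2(\mathbb R^d)$. In Lemma 2.4 we may use $b^2=D\int K^2$ and, by Young's inequality, $\lambda^2=\sup f$. Halve $n$ down to $1$ and add the bounds (2.6). This gives
$$\sigma_n(Y)/\sqrt n\le C\big(b+\lambda L_n\log(2n)\big),$$
which is (4.1). Also $f_h\to f$ in $L^2(\mathbb R^d)$, so $E\int(f_n-f)^2\to0$.

By (2.2) with $p=2\log n$ and Markov's inequality,
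$$P\big(\|S_n(Y)\|>C(\sigma_n(Y)+b)\log n\big)\le n^{-2}.$$
The Borel–Cantelli lemma gives the almost sure assertion for the square error.

Finally, for every ball $B$,
$$\int|f_n-f|=2\int(f-f_n)_+\le2\Big(|B|\int(f_n-f)^2\Big)^{1/2}+2\mu(B^c).$$
This transfers both assertions to the absolute error. ∎

Next we find the limit law.

**Theorem 4.2.** Assume the following conditions:

(i) $f$ and $\gamma$ are bounded, and $\int\gamma^2f^2>0$;

(ii) $K$ is symmetric and satisfies (1.1);

(iii) condition (A) holds;

(iv) $n^\delta\le h^{-d}\le n^{1-\delta}$ for some $\delta>0$.

Let $u$ be one of $f$, $f_h$ and $0$. Put
$$\Theta_n=\int\gamma(f_n-u)^2,\qquad g_n=K_h*\{\gamma(f_h-u)\},\qquad\tau^2=\int\gamma^2f^2\int(K*K)^2 .$$
Then

$$\frac{n(\Theta_n-E\Theta_n)}{\{4\sigma_n^2(g_n)+2\tau^2h^{-d}\}^{1/2}}\xrightarrow{\mathcal D}N(0,1). \tag{4.2}$$

In particular, for $u=f_h$, the variable $nh^{d/2}(\Theta_n-E\Theta_n)$ tends in law to $N(0,2\tau^2)$, as it does for independent observations.

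*Proof.* Take

$$k(x,y)=\int\gamma(z)K_h(z-x)K_h(z-y)\,dz. \tag{4.3}$$

Since $W*W\le CW$, (3.1) holds. Expanding the square gives
$$n(\Theta_n-E\Theta_n)=S_n(2g_n)+(V_n-EV_n)/n,$$
and the $g_n$ are uniformly bounded.

To verify (3.3), write

$$D^{-1}\iint k^2\,d\mu\,d\mu=\iint\{h^dk(x,x+hv)\}^2f(x)f(x+hv)\,dx\,dv. \tag{4.4}$$

Translation is continuous in $L^1_{\rm loc}$. Hence, locally in measure in $(x,v)$, we have $f(x+hv)\to f(x)$ and
$$h^dk(x,x+hv)=\int\gamma(x+hz)K(z)K(z-v)\,dz\to\gamma(x)(K*K)(v).$$
The integrand in (4.4) is at most $CW^2(v)f(x)$, so (4.4) tends to $\tau^2$. Theorem 3.5(a) completes the proof. ∎

## 5. Estimation of the Functional $\int\gamma(x)f^2(x)\,dx$

We first record what Section 4 says about the estimate studied in [1].

**Theorem 5.1.** Let $\gamma$ be bounded. Under the conditions of Theorem 4.1, $E|\theta_n-\theta|\to0$. If also $nh^d/\log^2n\to\infty$, then $\theta_n\to\theta$ with probability one. Under the conditions of Theorem 4.2, $\theta_n$ satisfies (4.2) with $u=0$.

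*Proof.* With $e_n^2=\int(f_n-f)^2$, we have $|\theta_n-\theta|\le C(e_n+e_n^2)$. Apply Theorems 4.1 and 4.2. ∎

To reach the optimal rate, we correct the bias in the manner of Bickel and Ritov [2] and use only pairs from different parts of the sample. Fix $R\ge2$. After discarding fewer than $R$ observations, we may suppose that $R$ divides $n$. Let $J_1,\dots,J_R$ and $c=1-1/R$ be as in Theorem 3.5(b). Define

$$k(x,y)=\{\gamma(x)+\gamma(y)\}K_h(x-y)-\int\gamma(z)K_h(z-x)K_h(z-y)\,dz, \tag{5.1}$$

$$\hat\theta_n=\frac1{cn^2}\sum_{l\ne l'}\ \sum_{i\in J_l,\,j\in J_{l'}}k(X_i,X_j). \tag{5.2}$$

Smoothness enters through the condition

$$\int(f_h-f)^2\le A_1h^{2s}\qquad(0<h\le1). \tag{5.3}$$

Suppose that $K$ has compact support and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. It is standard that (5.3) then holds uniformly on $L^2$-Sobolev balls of order $s$, and on Hölder balls of order $s$ with a fixed compact support. No smoothness of $\gamma$ is required.

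**Theorem 5.2.** Assume the following conditions:

(i) $f$ and $\gamma$ are bounded;

(ii) $K$ is symmetric and satisfies (1.1);

(iii) (5.3) holds for some $s>0$, and $h=n^{-2/(4s+d)}$.

Then

$$\Big\|\hat\theta_n-\theta-\frac2nS_n(\gamma f)\Big\|_2\le Cn^{-4s/(4s+d)}. \tag{5.4}$$

If $s<d/4$, then

$$\|\hat\theta_n-\theta\|_2\le Cn^{-4s/(4s+d)}. \tag{5.5}$$

The constants are uniform over all stationary sequences satisfying (2.1) with the given $\phi$, the given $A_1$, and a given bound on $f$.

*Proof.* The kernel (5.1) satisfies (3.1), and $n^\delta\le D\le n^{2-\delta}$ with $\delta=\min(2d,8s)/(4s+d)$. With $Q_n$ as in Theorem 3.5(b),

$$\hat\theta_n=k_0+\frac2nS_n(k_1)+\frac{Q_n}{cn^2}. \tag{5.6}$$

Direct integration gives

$$k_0=\theta-\int\gamma(f-f_h)^2,\qquad k_1-\gamma f=\gamma(f_h-f)+K_h*\{\gamma(f-f_h)\}. \tag{5.7}$$

Therefore $|k_0-\theta|\le Ch^{2s}$ and $\|k_1-\gamma f\|_\mu\le Ch^s$. By Lemma 2.2,
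$$n^{-1}\sigma_n(k_1-\gamma f)\le CL_nh^sn^{-1/2}\le Ch^{2s},$$
because $\sqrt n\,h^s=n^{d/(8s+2d)}$ is a positive power of $n$.

Lemma 3.3 with $\varepsilon=\delta/2$ gives $\|Q_n\|_2\le Cn\sqrt D$. Since
$$h^{2s}=\sqrt D/n=n^{-4s/(4s+d)},$$
this proves (5.4).

If $s<d/4$, then $4s/(4s+d)<1/2$, while $n^{-1}\sigma_n(\gamma f)\le CL_nn^{-1/2}$. This gives (5.5). ∎

For $\gamma\equiv1$ and $s<d/4$, no estimate has a faster rate than (5.5) uniformly over Hölder balls of sufficiently large radius, even for independent observations [2, 5]. Independent sequences satisfy (2.1) for every $\phi$. Hence $n^{-4s/(4s+d)}$ is the exact minimax rate in this range **for every prescribed sequence $\phi(k)\to0$**.

For $s>d/4$, the remainder in (5.4) is $o(n^{-1/2})$. We do not claim a root-$n$ rate when $s\ge d/4$, because without a mixing rate we know only that $\sigma_n(\gamma f)\le n^{1/2+o(1)}$. The last theorem gives the limit law at every smoothness, including $s=d/4$.

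**Theorem 5.3.** Assume conditions (i)–(iii) of Theorem 4.2, and (5.3) for some $s>0$. Suppose that $h=o(n^{-2/(4s+d)})$ and $h^{-d}\le n^{2-\delta}$ for some $\delta>0$. Put
$$\tau^2=\int\gamma^2f^2\int(2K-K*K)^2 .$$
Then

$$\frac{n(\hat\theta_n-\theta)}{\big\{4\sigma_n^2(\gamma f)+\frac{2R}{R-1}\tau^2h^{-d}\big\}^{1/2}}\xrightarrow{\mathcal D}N(0,1). \tag{5.8}$$

*Proof.* After decreasing $\delta$, (3.1) holds for large $n$. The argument following (4.4) applies to the kernel (5.1), now with limit $\gamma(x)(2K-K*K)(v)$. It gives (3.3). Moreover $\tau>0$, since $\int(2K-K*K)=1$.

By (5.6),
$$n(\hat\theta_n-k_0)=c^{-1}\{S_n(2ck_1)+Q_n/n\}.$$
The functions $k_1$ are uniformly bounded by (3.2). So Theorem 3.5(b) gives (5.8) with $k_0$ in place of $\theta$ and $k_1$ in place of $\gamma f$.

The condition on $h$ means that $nh^{2s}=o(\sqrt D)$. By (5.7) and Lemma 2.2,
$$n|k_0-\theta|=o(\sqrt D),\qquad \sigma_n(k_1-\gamma f)\le CL_n(nh^{2s})^{1/2}\le CL_nD^{1/4}=o(\sqrt D).$$
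Both replacements are therefore negligible. ∎

The unknown scale in (5.8) can be removed by batching, as in [11]. Compute $\hat\theta$ on each of a fixed number $b\ge2$ of equally long stretches of the sample, separated by gaps that tend to infinity. By Lemma 2.1(b) and Theorem 5.3, the Student statistic of these $b$ values, centred at $\theta$, tends in law to $t_{b-1}$. Under the conditions of Theorem 5.3, this gives asymptotically exact confidence intervals for $\theta$ that require no knowledge of $\phi$.

## References

[1] Abdul-Al, K.I. (1986). Estimating Functionals of Probability Density Under Uniform Mixing Process. Technical Report 089, Department of Mathematical Sciences, King Fahd University of Petroleum & Minerals.

[2] Bickel, P.J. and Ritov, Y. (1988). Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates. Sankhyā A, 50, 381–393.

[3] Bickel, P.J. and Rosenblatt, M. (1973). On Some Global Measures of the Deviations of Density Function Estimates. Ann. Statist., 1, 1071–1095.

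[4] Billingsley, P. (1968). Convergence of Probability Measures. Wiley, New York.

[5] Birgé, L. and Massart, P. (1995). Estimation of Integral Functionals of a Density. Ann. Statist., 23, 11–29.

[6] Bradley, R.C. (2005). Basic Properties of Strong Mixing Conditions. A Survey and Some Open Questions. Probab. Surveys, 2, 107–144.

[7] Dedecker, J. and Merlevède, F. (2016). Density Estimation for β-Dependent Sequences. arXiv:1605.05055.

[8] Hall, P. (1984). Central Limit Theorem for Integrated Square Error of Multivariate Nonparametric Density Estimators. J. Multivariate Anal., 14, 1–16.

[9] Hall, P. and Heyde, C.C. (1980). Martingale Limit Theory and Its Application. Academic Press, New York.

[10] Ibragimov, I.A. (1975). A Note on the Central Limit Theorem for Dependent Random Variables. Theory Probab. Appl., 20, 135–141.

[11] Ibragimov, R. and Müller, U.K. (2010). t-Statistic Based Correlation and Heterogeneity Robust Inference. J. Bus. Econom. Statist., 28, 453–468.

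[12] Källberg, D., Leonenko, N. and Seleznjev, O. (2013). Statistical Estimation of Quadratic Rényi Entropy for a Stationary m-Dependent Sequence. arXiv:1303.1743.

[13] Källberg, D. and Seleznjev, O. (2013). Estimation of Quadratic Density Functionals Under m-Dependence. arXiv:1309.5003.

[14] Peligrad, M. (1985). An Invariance Principle for φ-Mixing Sequences. Ann. Probab., 13, 1304–1313.

[15] Peligrad, M. and Utev, S. (2005). A New Maximal Inequality and Invariance Principle for Stationary Sequences. Ann. Probab., 33, 798–815.

[16] Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2015). Asymptotic Normality of Quadratic Estimators. arXiv:1512.02280.

[17] Sang, H., Sang, Y. and Xu, F. (2017). Kernel Entropy Estimation for Linear Processes. arXiv:1712.00196.

[18] Takahata, H. and Yoshihara, K. (1987). Central Limit Theorems for Integrated Square Error of Nonparametric Density Estimators Based on Absolutely Regular Random Sequences. Yokohama Math. J., 35, 95–111.

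[19] Viennet, G. (1997). Inequalities for Absolutely Regular Sequences: Application to Density Estimation. Probab. Theory Related Fields, 107, 467–492.

[20] Zhao, Y. and Lin, Z. (2013). Limit Theorems for Kernel Density Estimators Under Dependent Samples. arXiv:1305.5882.
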